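\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}

\title{How Much Can Unfolded Hard Thresholding Recover?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unfolding iterative hard thresholding (IHT) produces a very restricted deep network. Its state is a single $k$-sparse vector, it sees only the current residual, and it has no biases or gates. Existing guarantees for such networks require some form of incoherence. We prove that, once the weights may vary across layers, the architecture imposes no such limit. First, unfolded IHT recovers every $k$-sparse vector exactly whenever these vectors are identifiable, at a depth that does not depend on coherence. Second, it can match any competing decoder with polynomial overhead: if a circuit of polynomial size recovers a class of sparse signals to high precision, then so does an unfolded IHT network of polynomial size. For example, polynomial depth suffices to recover all $k$-sparse vectors from $2k$ measurements. Polynomial-size networks of this form attain maximal sparsity in general if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. If injective trapdoor functions exist, there are dictionaries on which they outperform every polynomial-time algorithm. By contrast, every locally convergent iteration with shared weights becomes arbitrarily slow on clustered dictionaries.
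\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:l0}
\min_x \|x\|_0 \quad\text{s.t.}\quad y=\Phi x,
\end{equation}
where the dictionary $\Phi=[\phi_1,\dots,\phi_m]\in\R^{n\times m}$ is fixed and reused for many observations $y$. All $k$-sparse vectors are determined by their observations exactly when every $2k$ columns are linearly independent \cite{DE}. We then call $\Phi$ \emph{$k$-identifiable}. Standard algorithms need much more. The usual guarantee for iterative hard thresholding (IHT), for instance, assumes a small restricted isometry (RIP) constant \cite{BD}.

Since the dictionary is reused, one can unfold an algorithm into a network and tune its weights to $\Phi$ \cite{GL}. Xin, Wang, Gao and Wipf \cite{XWGW} asked whether this can improve accuracy as well as speed, and so bring maximal sparsity within reach. They showed that shared weights can replace the RIP constant of $\Phi$ by that of the best preconditioned dictionary $W\Phi D$. They also treated dictionaries with two scales of clustering, using layer-wise weights, gated activations and an enlarged state. Gated architectures were developed further in \cite{HXIW}.

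Later analyses of unfolded thresholding prove linear convergence under bounds on a generalized mutual coherence \cite{CLWY,ALISTA,Hyper}, or match approximate message passing on Gaussian dictionaries \cite{KSCE}. Outside the unfolding literature, arbitrary dictionaries can be handled when the support is random and the goal is prediction \cite{CMS}. These results leave a basic question open. When unfolded IHT fails on a coherent dictionary, is the architecture at fault, or is the recovery problem itself hard?

We show that, up to polynomial overhead, the architecture is not at fault. This is a universality theorem, and such theorems are well known for less constrained models. Examples include recurrent networks \cite{SS}, winner-take-all circuits \cite{Maass} and narrow ReLU networks \cite{VYS}. From that literature we borrow the device of storing many bits in one real number \cite{SS,BMM}. Those constructions do not apply here, because an IHT network cannot read its own state apart from the unknown signal, and its answer occupies all of its memory. Computing with memory whose contents are unknown is reminiscent of catalytic computation \cite{Cat}.

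\subsection{Paper Overview}

Section~\ref{sec:model} defines the networks and their competitors. Section~\ref{sec:shared} proves a limitation of shared weights. Section~\ref{sec:untied} contains the two main theorems, and Section~\ref{sec:cons} draws consequences for recovery and for training. Section~\ref{sec:concl} concludes. The proofs appear in the Appendix.

\subsection{Summary of Contributions}

\begin{itemize}
\item We show that identifiability is necessary and sufficient for exact recovery of all $k$-sparse vectors by unfolded IHT.
\item Our main result converts any decoder into an unfolded IHT network with polynomial overhead. The network keeps the original activation and the exact sparsity level $k$, and the guarantee is uniform over real-valued signals.
\item We identify the general question of \cite{XWGW} with the question of whether $\mathsf{NP}\subseteq\mathsf{P/poly}$. We also separate the existence of good weights from the ability to train them.
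\item We prove that shared weights break down on clustered dictionaries, as \cite{XWGW} anticipated. The bound covers arbitrary nonsymmetric and unbounded weights.
\end{itemize}

\section{From IHT to Unfolded Networks}\label{sec:model}

\subsection{The Network}

Let $H_k$ keep the $k$ entries of largest magnitude and delete the others, with ties broken by index. We assume $m\ge 2k$ throughout.

\begin{definition}[Unfolded IHT]
An unfolded IHT network of depth $L$ is a sequence of matrices $\Gamma^{(t)}\in\R^{m\times n}$. On input $y$ it sets $x^{(0)}=0$, computes
\begin{equation}\label{eq:net}
x^{(t+1)}=H_k\big[x^{(t)}+\Gamma^{(t)}(y-\Phi x^{(t)})\big],
\end{equation}
and outputs $x^{(L)}$. If the weights are rational, its \emph{size} is their total bit length.
\end{definition}

The size bounds the depth. Ordinary IHT is the case $\Gamma^{(t)}=\Phi^\top$. A layer $H_k[\Psi x+\Gamma y]$ looks more general, but it must have the form \eqref{eq:net} if every sparse solution is to be a fixed point \cite{XWGW}.

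\subsection{Competing Decoders}

We compare \eqref{eq:net} with arbitrary Boolean circuits, which may depend on $\Phi$ in any way. This covers conventional algorithms as well as trained networks of any architecture that run in finite precision.

\begin{definition}[Decoder]\label{def:dec}
A \emph{signal class} is a set $\mathcal X$ of $k$-sparse vectors, closed under multiplication by nonzero reals, on which $\Phi x\ne0$. A \emph{decoder} for $\mathcal X$ with accuracy $\eta$ is a Boolean circuit that reads a vector $\hat y$ with some number $p$ of fractional bits per entry and outputs a $k$-sparse fixed-point vector $\hat x$. It must satisfy $\|\hat x-x\|_1\le\eta$ whenever
\[
x\in\mathcal X,\qquad \tfrac12\le\|\Phi x\|_\infty\le2,\qquad \|\hat y-\Phi x\|_\infty\le2^{-p}.
\]
Its size counts gates, inputs and outputs.
\end{definition}

\section{Analysis using Shared Weights}\label{sec:shared}

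Consider the iteration $x^{(t+1)}=H_k[\Psi x^{(t)}+\Gamma y]$ with arbitrary fixed $\Psi$ and $\Gamma$. We say that it has \emph{local rate} $r<1$ if the following holds for every $x^*$ with exactly $k$ nonzeros and $y=\Phi x^*$. There is a constant $C(x^*)$ such that
\[
\|x^{(t)}-x^*\|_2\le C(x^*)\,r^t\,\|x^{(0)}-x^*\|_2
\]
for all $t$ and all $x^{(0)}$ that have the same support as $x^*$ and are sufficiently close to it. The standard RIP analyses give this property with $r$ bounded away from one.

\begin{proposition}\label{prop:shared}
Let $k\ge2$ and $c\ge2n+k$. Let $u_1,\dots,u_c\in\R^n$ be unit vectors, any $n$ of which are independent. Suppose that, for every $i$, the dictionary has two columns within distance $\epsilon$ of $\pm u_i$. Then every shared-weight iteration with local rate $r$ satisfies
\[
1-r\le C\epsilon^{1/3},
\]
where $C$ depends only on $k$ and the $u_i$.
\end{proposition}

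This applies to the clustered model of \cite{XWGW}. As the clusters tighten, the asymptotic number of layers per bit of accuracy diverges, however the weights are chosen.

\section{Analysis using Layer-Wise Weights}\label{sec:untied}

With layer-wise weights, coherence need not affect the depth at all.

\begin{theorem}\label{thm:exact}
Every $k$-identifiable dictionary has an unfolded IHT network of depth
\[
\binom mk\big(nk(k+1)+1\big)
\]
that recovers every $k$-sparse vector exactly. If $\Phi$ is rational, each weight has bit length polynomial in that of $\Phi$.
\end{theorem}

No decoder can succeed under a weaker hypothesis. This network searches exhaustively, however. Our main result shows that any shortcut available to another decoder is also available to IHT. Call a pair $(\Phi,k)$ \emph{admissible} if $k\ge7$, the rank of $\Phi$ is at least $2k$, and every six columns are independent.

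\begin{theorem}\label{thm:main}
Let $(\Phi,k)$ be admissible, where $\Phi$ is an integer matrix of total bit length $b$. Suppose that a signal class $\mathcal X$ has a decoder of size $s$ and accuracy $2^{-q}$. Then there is an unfolded IHT network of size $\poly(b,s,q)$ such that
\begin{equation}\label{eq:main}
\|x^{(L)}-x^*\|_1\le K\,2^{-q}\,\|y\|_\infty
\qquad\text{for all }x^*\in\mathcal X,\quad y=\Phi x^*.
\end{equation}
Here $K\le2^{\poly(b)}$ depends only on $\Phi$. Every weight matrix after the first has rank at most seven.
\end{theorem}

Some comments on the statement and the construction follow.

\begin{itemize}
\item A $k$-identifiable dictionary is admissible if $k\ge7$. For $k\le6$, Theorem~\ref{thm:exact} already gives polynomial size. The recovery guarantee therefore covers every identifiable rational dictionary.

\item The factor $K$ costs only polynomially many extra bits of decoder accuracy. The nonzero entries of $x^*$ may be arbitrary reals with any dynamic range.

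\item The network's working memory consists of six linear measurements of the residual. It can set these exactly by adjusting six nonzero coordinates, which we call \emph{anchors}, without knowing the values of the anchors.

\item When $k+1$ coordinates are nonzero, $H_k$ deletes the smallest. The resulting jump in the residual reveals the deleted value. This provides an exact comparison, and hence Boolean logic.

\item No coordinates can be reserved for computation, because the answer needs all $k$ of them. The network therefore carries its anchors through every possible location. When they lie in the decoded support, it writes the other coefficients and sets its memory to zero. This gives the anchors their proper values and turns every later layer into the identity.
\end{itemize}

In particular, the gates and enlarged state used in \cite{XWGW} are not needed for polynomial-size recovery. In their clustered model, $y$ has a $2k$-sparse representation in the matrix $[U,A]$ of cluster centers and perturbations. Under their condition $\delta_{4k}([U,A])<1/\sqrt{32}$, this representation is recovered stably by $\ell_1$ minimization \cite{Candes}. For rational data, Theorem~\ref{thm:main} converts that decoder into a plain IHT network whose size depends only polylogarithmically on $1/\epsilon$.

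\section{Consequences for Maximal Sparsity}\label{sec:cons}

\subsection{Recovery from the Minimum Number of Measurements}

\begin{corollary}\label{cor:prony}
Let $\Phi_{ij}=j^{\,i}$ for $0\le i<2k$ and $1\le j\le m$. For every $q$, an unfolded IHT network of size $\poly(m,q)$ recovers every real $k$-sparse vector with relative error at most $2^{-q}$.
\end{corollary}

For comparison, $\ell_1$ minimization can recover all $k$-sparse vectors only if $n=\Omega(k\log(m/k))$, for any dictionary and $k\ge2$ \cite{FPRU}. The same bound then holds for any fixed reweighting of $\ell_1$, and for any guarantee based on a small RIP constant of $W\Phi D$.

\subsection{Arbitrary Dictionaries}

\begin{corollary}\label{cor:np}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\mathsf{NP}\subseteq\mathsf{P/poly}$.
\item[(b)] For every admissible integer pair $(\Phi,k)$, an unfolded IHT network of size $\poly(b)$ recovers, with $\ell_1$ error at most $1/4$, every $k$-sparse $x^*\in\{0,1\}^m$ that uniquely solves \eqref{eq:l0}.
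\end{enumerate}
Under (a), every $k$-identifiable integer dictionary also has a network of size $\poly(b,q)$ that recovers all real $k$-sparse vectors with relative error $2^{-q}$.
\end{corollary}

That (b) implies (a) follows the pattern of known hardness results for sparse approximation \cite{Nat} and for decoding with preprocessing \cite{BN}. The new direction is the converse. It shows that a superpolynomial lower bound for the simple recursion \eqref{eq:net} on these tasks would prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

\subsection{Good Weights versus Trainable Weights}

\begin{corollary}\label{cor:trap}
Suppose that injective trapdoor functions exist. Then there is an efficiently samplable family of dictionaries, each with an efficient sampler of binary signals, such that:
\begin{enumerate}
\item Every sampled signal uniquely solves \eqref{eq:l0}.
\item For each dictionary, one unfolded IHT network of polynomial size recovers all of these signals with error at most $1/4$.
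\item No randomized polynomial-time algorithm, given the dictionary, the sampler and $y$, recovers a random signal with non-negligible probability.
\end{enumerate}
\end{corollary}

Suitable weights can thus outperform every efficient algorithm. Since the algorithm may generate its own training pairs, no efficient training procedure finds those weights. The use of trapdoors to obstruct learning is due to Kearns and Valiant \cite{KV}. A different gap between existence and trainability in inverse problems appears in \cite{CAH}.

\section{Conclusions}\label{sec:concl}

Unfolded IHT with layer-wise weights reaches the identifiability limit, and it is as powerful as any other decoder up to polynomial overhead. Richer architectures must therefore owe their advantages to polynomial savings, numerical behavior or ease of training.

These advantages may be substantial. Our polynomials have high degree, and our weights, although of polynomial bit length, can be exponentially large. The networks are not proposed for practical use. Proposition~\ref{prop:shared} also concerns only locally convergent iterations. It remains open whether shared weights can simulate arbitrary decoders when accuracy is required at just one prescribed depth.

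\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:shared}}

Constants below depend only on $k$ and the $u_i$, and we may assume that $\epsilon$ is small. Put $M=\Gamma\Phi$, and let $\gamma_j$ be the rows of $\Gamma$.

Every vector with exactly $k$ nonzeros is a fixed point for its own observation. Hence $(\Psi+M)_{SS}=I$ for every $k$-set $S$, and so $\Psi=I-M$ because $k\ge2$. Near a signal with support $S$, the error is multiplied by $I-M_{SS}$ at each step. All eigenvalues of $M_{SS}$ therefore have modulus in $[1-r,2]$.

\emph{The products $M_{ij}M_{ji}$ are bounded.} We have $|\mathrm{tr}\,M_{SS}|\le2k$ for all $S$. Exchanging one index shows that diagonal entries differ by at most $4k$, so they are bounded. Since $|\mathrm{tr}\,M_{SS}^2|\le4k$, the sum of $M_{ij}M_{ji}$ over the pairs in any $k$-set is also bounded. Within a set of $k+2$ indices, the map from the products to these sums is the adjacency matrix of the Kneser graph on pairs. Its eigenvalues are $\binom k2$, $-(k-1)$ and $1$, so it is invertible. Thus $|M_{ij}M_{ji}|\le C_1$.

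\emph{Most clusters have bounded rows.} Keep two columns from each cluster. By independence of the centers, there is $c_0>0$ such that every $\gamma$ satisfies $|\langle\gamma,\phi_l\rangle|\ge c_0\|\gamma\|_2$ for all kept columns outside at most $n-1$ exceptional clusters.

Suppose that $2n$ clusters each contain an index $j$ with $\|\gamma_j\|_2>C_2:=\sqrt{C_1}/c_0$. These indices form $n(2n-1)$ pairs, and at most $2n(n-1)$ of the pairs involve an exception. Some pair then has $|M_{ij}M_{ji}|>C_1$, a contradiction. So at least $k$ clusters have both rows bounded by $C_2$.

\emph{Conclusion.} Form $S$ from $\lfloor k/2\rfloor$ of these clusters, adding one more bounded row if $k$ is odd. In each pair, the sum or difference of the two dictionary columns has norm at most $2\epsilon$. Column operations and Hadamard's inequality give
\[
(1-r)^k\le|\det M_{SS}|\le(2C_2\sqrt k)^k\,\epsilon^{\lfloor k/2\rfloor}.
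\]
Finally, $\lfloor k/2\rfloor/k\ge1/3$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exact}}

Every layer fixes $x^*$. It therefore suffices to build, for each $k$-set $S$, a block that sends every $k$-sparse state to $x^*$ whenever $\mathrm{supp}\,x^*\subseteq S$. We then concatenate the blocks.

Let $P$ project onto the orthogonal complement of the span of $\Phi_S$. By identifiability there is $G>0$ such that $G\|P\Phi z\|_\infty>\|z\|_\infty$ for every nonzero $k$-sparse $z$ supported outside $S$. An \emph{$i$-layer} adds $G\,[P(y-\Phi x)]_i$ to every coordinate in $S$. A \emph{round} applies $k+1$ consecutive $i$-layers for each $i=1,\dots,n$. The block begins with $k$ rounds.

Let $z$ be the part of the state outside $S$. It can change only by losing entries, and $P(y-\Phi x)=-P\Phi z$. Suppose that $z\neq0$ after all $k$ rounds. Then it has lost at most $k-1$ entries, so it is constant during some round. In that round there is an $i$ for which all $k+1$ of the $i$-layers add the same number $u$, with $|u|>\|z\|_\infty$.

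Each of these layers leaves some coordinate of $S$ equal to zero, because $z$ survives. Once a coordinate is zero, its next values are $u,2u,\dots$. These exceed $\|z\|_\infty$ in magnitude and cannot be deleted. So each of the $k$ coordinates is zero after at most one of the $k+1$ layers, a contradiction.

The state is therefore supported in $S$ after the rounds. A final layer adds $\Phi_S^{+}(y-\Phi x)$ on $S$ and produces $x^*$. The bound on bit length follows from Cramer's rule. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Call a number \emph{moderate} if it is at most $2^{\poly(b,s,q)}$. All constants below are independent of $y$. They are rationals with moderate numerators and denominators, obtained from the stated bounds or by solving linear systems.

\subsubsection*{Memory in the residual}

Choose $\Lambda\in\mathbb Z^{6\times n}$ such that every six columns of $A=\Lambda\Phi=[a_1,\dots,a_m]$ are independent. This asks that $\binom m6$ nonzero polynomials of degree six in $\Lambda$ do not vanish, so entries of size $\poly(m)$ suffice. Choose $\kappa\le2^{\poly(b)}$ such that, for every six-element set $T$,
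\[
\|A_T^{-1}\Lambda\|_{\infty\to\infty}\le\kappa,\qquad \|A_T^{-1}A\|_{1\to1}\le\kappa .
\]

Write $R=\Lambda(y-\Phi x)=\Lambda y-Ax$. A quantity is \emph{available} at a layer if it is a fixed linear function of the current $R$. A layer can add any available quantity to any coordinate.

Fix a set $T$ of six \emph{anchors}. Suppose a layer adds an available vector $\Delta$ outside $T$, and let $R'$ be any available vector. By also adding $A_T^{-1}(R-R'-A\Delta)$ on $T$, the layer makes $\Lambda y-Ax$ equal to $R'$ before thresholding. At that point the anchors are
\begin{equation}\label{eq:anchors}
x_T=A_T^{-1}\big(\Lambda y-A_{T^c}x_{T^c}-R'\big).
\end{equation}
If $H_k$ then deletes values $d_j$ from coordinates $j$, the next layer sees
\begin{equation}\label{eq:jump}
R=R'+\sum_j d_j a_j .
\end{equation}

We store four numbers $(U,V,V',V'')$. The first serves as a unit and will satisfy
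\begin{equation}\label{eq:unit}
4\kappa\|y\|_\infty\le|U|\le2^{\poly(b)}\|y\|_\infty .
\end{equation}

\begin{lemma}[Step]\label{lem:step}
Let $U,V,V',V''$ be available, with $U$ satisfying \eqref{eq:unit}. Suppose that these numbers, and all non-anchor entries after the layer's additions, have magnitude at most $M|U|$ for a moderate $M$. Fix two non-anchors $w,w'$. Then $R'$ can be chosen as a linear function of $(U,V,V',V'')$ so that:
\begin{enumerate}
\item Every anchor exceeds $M|U|$ in magnitude before thresholding.
\item If nothing outside $\{w,w'\}$ is deleted, then $U,V,V',V'',d_w,d_{w'}$ are all available at the next layer.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors in $\{1,2\}^6$ span $\R^6$, so one of them, $g$, has $A_Tg\notin\mathrm{span}(a_w,a_{w'})$. Complete these three vectors to a basis using standard basis vectors $e,e',e''$. Put
\[
R'=-G\,U A_Tg+Ve+V'e'+V''e''.
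\]
By \eqref{eq:anchors}, the anchors equal $GUg$ up to a moderate multiple of $|U|$ that does not depend on $G$. A large moderate $G$ gives the first claim. The second follows by expanding \eqref{eq:jump} in the chosen basis.
\end{proof}

All layers below are steps of this kind unless specified otherwise. The four stored numbers may be replaced at each step by any available ones that meet the bounds. The state is in \emph{standard position} if it is supported on the six anchors and on $k-6$ known other coordinates, each exactly equal to $U$.

\begin{lemma}[Start]\label{lem:start}
There are $O(k)$ layers that reach a standard position, with $U$ available and satisfying \eqref{eq:unit}, for every nonzero $y$ in the span of $k$ columns.
\end{lemma}

\begin{proof}
Choose $B\in\mathbb Z^{2k\times n}$ such that every $k$ of its rows are injective on the span of every $k$ columns of $\Phi$. This requires at most $2^m4^k$ nonzero polynomials of degree at most $k$ not to vanish. Entries of size $2^{\poly(b)}$ therefore suffice. By Cramer's rule there is $\gamma\in[2^{-\poly(b)},1]$ such that, for the inputs in question, fewer than $k$ entries of $By$ have magnitude below $\gamma\|y\|_\infty$, and none exceeds $\|y\|_\infty/\gamma$.

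Take independent columns $j_1,\dots,j_{2k}$. The first layer writes $G_1By$ on them. All $k$ surviving entries have magnitude between $G_1\gamma\|y\|_\infty$ and $G_1\|y\|_\infty/\gamma$. Choose $\mu$ with $\langle\mu,\phi_{j_i}\rangle=(4/\gamma^2)^i$. In $\langle\mu,\Phi x^{(1)}\rangle$, the surviving term with the largest $i$ is at least three times the sum of the magnitudes of the others. For large $G_1\le2^{\poly(b)}$, the number $\pi=\langle\mu,y-\Phi x^{(1)}\rangle$ thus satisfies
\[
\|y\|_\infty\le|\pi|\le2^{\poly(b)}\|y\|_\infty .
\]

Choose $u$ supported on a $k$-set $J$, with distinct entries in $\{1,\dots,k+1\}$ and $Au\ne0$. The second layer adds $G_2\pi u$. For large $G_2$, the surviving support is $J$, and the magnitudes are ordered as in $u$.

Choose $\nu$ with $\langle\nu,Au\rangle=-2\max u$, and put $U=\langle\nu,R\rangle$. Then $U=2G_2\pi\max u$, up to an error of at most $2^{\poly(b)}\|y\|_\infty$ that does not depend on $G_2$. For large $G_2\le2^{\poly(b)}$, condition \eqref{eq:unit} holds and all entries of the state are smaller than $|U|$ in magnitude.

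Designate six elements of $J$ as anchors and set $V=V'=V''=0$. Perform $k-6$ steps, each writing $U$ on a new coordinate outside $J$. Each deletes the smallest remaining non-anchor in $J$. Its index is known in advance and serves as $w$ in Lemma~\ref{lem:step}.
\end{proof}

\begin{lemma}[Move]\label{lem:move}
Suppose $0\le V/U\le1$ and $V'=V''=0$. Any standard position can be changed to any other in $O(k)$ layers, keeping $U$ and $V$ available. These layers add only available quantities.
\end{lemma}

\begin{proof}
Since an empty coordinate always exists, it suffices to move one entry from $j'$ to an empty $j$. For a non-anchor, add $-U$ at $j'$ and $U$ at $j$.

For an anchor $j'$, add $U$ at $j$. Let $O$ be the resulting non-anchor support, and fix another anchor $j''$. Take $g$ supported on $T\setminus\{j'\}$ with entries in $\{2,3\}$. In place of an ordinary step, use
\[
R'=-U A(\mathbf 1_O+g)-Va_{j''}.
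\]
By \eqref{eq:anchors} and \eqref{eq:unit}, the anchors equal $Ug+V\mathbf 1_{\{j''\}}$ up to $|U|/4$ per coordinate. The entry at $j'$ has magnitude at most $|U|/4$, while the other $k$ have magnitude at least $|U|$. So $j'$ is zero after thresholding.

As $g$ varies, $A(\mathbf 1_O+g)$ spans an affine space of dimension five. We can therefore choose it outside $\mathrm{span}(a_{j'},a_{j''})$. Then $U$ and $V$ remain available by \eqref{eq:jump}. The new anchor set is $T\cup\{j\}\setminus\{j'\}$.
\end{proof}

\subsubsection*{Computation}

Fix a power of two $\delta\le1$ such that $3k\delta|U|\le2^{-q}\|y\|_\infty$ for all inputs. By \eqref{eq:unit}, $1/\delta$ can be taken moderate. Suppose that the non-anchor $w$ holds $U$ and that $w'$ is empty. Suppose also that the remaining $k-7$ non-anchor entries have magnitudes in $[\delta|U|,M|U|]$.

\begin{lemma}[Test]\label{lem:test}
Let $Z$ be a linear form in $U,V,V'$ with $|Z|\le M|U|$. After two steps, $fU$ and $fZ$ are available, where $f=1$ if $Z/U>0$, $f=0$ if $Z/U<0$, and $f\in\{0,1\}$ if $Z=0$. A third step can use these values while restoring $w$ and $w'$.
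\end{lemma}

\begin{proof}
In step $i=1,2$, set
\[
x_w=\frac\delta4\Big(U+\frac{iZ}{4M}\Big),\qquad
x_{w'}=\frac\delta4\Big(U-\frac{iZ}{4M}\Big).
\]
This is possible because the current values of these coordinates are available, being the values written minus the values deleted.

There are now exactly $k+1$ nonzeros, and these two are the smallest. The same one is deleted in both steps, even when $Z=0$. Let $f=1$ if it is $w'$, and $f=0$ otherwise. The value deleted from $w'$ in step $i$ is
\[
D_i=f\,\frac\delta4\Big(U-\frac{iZ}{4M}\Big).
\]
Store $D_1$ in $V''$ during the second step. Then $fU=(4/\delta)(2D_1-D_2)$ and $fZ=(16M/\delta)(D_1-D_2)$.
\end{proof}

We regard the finite binary expansion of $V/U\in[0,1)$ as a \emph{tape}. By Lemma~\ref{lem:test}, three layers can add a constant to the tape, conditionally on its exceeding a threshold.

\begin{lemma}[Circuits]\label{lem:circ}
For any Boolean circuit of size $N\le\poly(b,s,q)$, there are $O(N)$ steps that replace the tape by the circuit's output on it.
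\end{lemma}

\begin{proof}
Use NAND gates. To the right of the input bits, allot a two-bit field to each gate in topological order, followed by one bit for each output. Initialize every gate field to $3$ by adding a constant.

Process the positions from left to right, through the last gate field. All earlier positions have been cleared, so one test determines the current bit. If it is $1$, clear it. If it is also an input bit or the upper bit of a gate field, subtract $1$ from the field at the end of each outgoing wire, and set any output bits that it defines. Together these changes add a single constant.

A gate with inputs $\alpha,\beta$ is reached with field value $3-\alpha-\beta$. The upper bit of this value is their NAND. At the end only the output bits remain, and multiplying $V$ by a power of two moves them to the front.
\end{proof}

\subsubsection*{Assembling the network}

\emph{Reading $y$.} Apply Lemma~\ref{lem:start}. Consider a standard position with anchors $T$ and non-anchor support $O$. If $h$ is orthogonal to the columns of $\Phi_T$, then
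\[
\langle h,y\rangle=\langle h,y-\Phi x\rangle+U\langle h,\Phi\mathbf 1_O\rangle .
\]
A step that uses this one additional measurement of the residual can load $V'=\langle h,y\rangle+U/2$. Scale $h$ so that $V'/U\in[0,1]$.

For $i=1,2,\dots$, test $V'-2^{-i}U$, subtract $2^{-i}fU$ from $V'$, and record $f$ at a fresh tape position. After polynomially many tests, set $V'=0$. This records $\langle h,y\rangle/U$ to any prescribed polynomial number of bits, whichever way ties are resolved.

Do this for a basis of the admissible vectors $h$, and repeat it for a second anchor set. Choose the two sets to consist of twelve independent columns in total. The vectors $h$ then span $\R^n$, so the tape determines $y/U$ to any prescribed polynomial precision.

By \eqref{eq:unit}, a circuit reading the tape can find a power of two $\theta$ with $\frac12\le\|y/(\theta U)\|_\infty\le2$. It can then run the decoder on $y/(\theta U)$ and multiply the answer by $\theta$. This gives a $k$-sparse vector $z$ with moderate entries and
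\begin{equation}\label{eq:z}
\|Uz-x^*\|_1\le2\cdot2^{-q}\|y\|_\infty .
\end{equation}
Let $S$ be the support of $z$, padded to size $k$ by a fixed rule. We keep the recorded digits on the tape. By Lemma~\ref{lem:circ}, we may at any time place in front of them a flag bit and further digits computed from $z$. From now on, layers add only available quantities.

\emph{Writing the answer.} The network has one \emph{stage} for each choice of $(T,w,w')$ involving eight distinct coordinates. A stage begins by moving to a fixed standard position with anchors $T$, with $w$ occupied and $w'$ empty. Let $P$ be the set of the other $k-7$ occupied coordinates.

Call the first stage with $T\cup\{w\}\subseteq S$ and $w'\notin S$ \emph{final}. For that stage, choose by a fixed rule a bijection $\sigma:P\to S\setminus(T\cup\{w\})$ that fixes $P\cap S$. Every stage contains the following instruction for each pair $j'\in P$ and $j\notin T\cup\{w,w'\}$.

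First set the leading tape bit $f$ to $1$ if the stage is final and $j=\sigma(j')$, and to $0$ otherwise. If $f=1$, choose the next digits so that
\[
W=M\big(V-\tfrac34U\big)
\quad\text{satisfies}\quad
|W|\ge\delta|U|,\qquad |W-Uz_j|\le3\delta|U|,
\]
whatever the remaining digits are. This is possible for a sufficiently large moderate $M$. Testing the leading bit makes $fU$ and $fV$ available, and hence $fW$. Add $-fU$ at $j'$ and $fW$ at $j$.

If $f=0$, these additions do nothing. If $f=1$, they cancel the entry at $j'$ exactly and write $W$ at $j$, which is either $j'$ or an empty coordinate. The hypotheses of Lemma~\ref{lem:test} are preserved.

\emph{Stopping.} Every stage ends with one more instruction of this kind, with $j'=j=w$ and with $f=1$ exactly in the final stage. In the step that restores $w$ and $w'$, add $f(W-U)$ at $w$, and replace the stored numbers by
\[
\big((1-f)U,\ (1-f)V,\ 0,\ 0\big).
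\]
If $f=0$, the stage ends in its standard position and the next stage begins.

If $f=1$, then $R'=0$, because the formula for $R'$ is linear in the stored numbers. The state is supported in $S$, so nothing is deleted and $R=0$. Every later layer adds a linear function of $R$, and therefore leaves the state unchanged.

\emph{Error and size.} By \eqref{eq:z} and the choice of $\delta$,
\[
\|(x^{(L)}-x^*)_{T^c}\|_1\le3\cdot2^{-q}\|y\|_\infty .
\]
Since $R=A(x^*-x^{(L)})=0$, we also have
\[
(x^{(L)}-x^*)_T=-A_T^{-1}A_{T^c}(x^{(L)}-x^*)_{T^c}.
\]
This proves \eqref{eq:main} with $K=3(1+\kappa)$.

There are at most $m^8$ stages, each with at most $km+1$ instructions, and each instruction evaluates a circuit of polynomial size. All weights have polynomial bit length. Every layer after the first uses at most seven measurements of the residual. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:prony}}

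The dictionary is $k$-identifiable. By Theorems~\ref{thm:exact} and~\ref{thm:main}, it suffices to give an efficient decoder with error $2^{\poly(m)}\epsilon$ when the input error is $\epsilon$. We use a form of Prony's method.

Find by linear programming a monic polynomial $Q(u)=\sum_{l\le k}Q_lu^l$ of degree $k$ with
\[
\sum_l|Q_l|\le(m+1)^k,\qquad
\Big|\sum_lQ_l\,\hat y_{i+l}\Big|\le(m+1)^k\epsilon\quad(0\le i<k).
\]
The polynomial vanishing on the true support, padded with roots at zero, is feasible. Any feasible $Q$ satisfies $|\sum_jx^*_jQ(j)j^i|\le2(m+1)^k\epsilon$. Inverting the Vandermonde matrix on the true support gives $|x_j^*Q(j)|\le2^{\poly(m)}\epsilon$.

Let $J$ contain the $k$ indices with the smallest $|Q(j)|$. At most $k$ integers are at distance less than $1/2$ from a root, so $|Q(j)|\ge2^{-k}$ outside $J$. Hence $\|x^*_{J^c}\|_1\le2^{\poly(m)}\epsilon$. Solving the first $k$ equations on $J$ gives the required accuracy. \hfill$\square$

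\subsection{Proofs of Corollaries \ref{cor:np} and \ref{cor:trap}}

\emph{(a) implies (b).} Take $\mathcal X$ to be the nonzero multiples of the nonzero vectors in (b). Under (a), a polynomial-size circuit can find a binary $x'$ of minimum weight and a fixed-point scalar $c$ with $\|c\Phi x'-\hat y\|_\infty\le2^{1-p}$. The true binary vector $x^*$ is feasible.

For sufficiently large $p=\poly(b)$, the integer vectors $\Phi x'$ and $\Phi x^*$ must be parallel. Uniqueness in \eqref{eq:l0} then gives $x'=x^*$. Thus $cx'$ has error $2^{\poly(b)-p}$, and Theorem~\ref{thm:main} applies.

For the last assertion of Corollary~\ref{cor:np}, search instead for a $k$-sparse fixed-point vector with residual at most $2^{1-p}$. Identifiability and Cramer's rule bound its error by $2^{\poly(b)-p}$. Apply Theorem~\ref{thm:main}, or Theorem~\ref{thm:exact} if $k\le6$.

\emph{A dictionary for each circuit.} Let $F$ be a NAND circuit with $g\ge2$ nodes. A \emph{state} of an input node is its bit, and a state of a gate is its pair of input bits. Introduce six variables for every state of every node. Impose linear equations expressing the following conditions.
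\begin{itemize}
\item The six copies of each state have the same weight.
\item The weights of the states of each node sum to one.
\item The weighted value at the source of each wire equals the weighted value seen at its destination.
\item The weighted outputs equal prescribed bits.
\end{itemize}
Set $k=6g$, and append an identity block of size $2k$ with zero right-hand side. The resulting matrix $\Phi_F$ does not depend on the prescribed outputs. It has rank at least $2k$, and every nonzero kernel vector has at least twelve nonzeros. So $(\Phi_F,k)$ is admissible.

Every solution has at least $k$ nonzeros. Those with exactly $k$ are binary, and they correspond bijectively to the inputs of $F$ that produce the prescribed outputs.

\emph{(b) implies (a).} Let $F$ map a formula of a given length and an assignment to that formula and its truth value. The network for $\Phi_F$ can be evaluated exactly in polynomial time. Rounding its output finds the satisfying assignment of every formula that has exactly one. The Valiant--Vazirani reduction \cite{VV}, followed by amplification and fixing the random bits, gives $\mathsf{NP}\subseteq\mathsf{P/poly}$.

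\emph{Trapdoors.} Let $F$ compute an injective trapdoor function with a random public key. Sample a signal by evaluating $F$ on a random input and recording the states of its nodes. Injectivity makes this signal the unique sparsest solution.

A decoder can rescale $\hat y$ using a coordinate whose right-hand side is one, round the output bits, invert $F$ with the trapdoor, and recompute the states. Theorem~\ref{thm:main} supplies the network. An algorithm violating the third assertion would invert $F$ using only its public key. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{BMM} P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 1998.
\bibitem{BD} T.~Blumensath and M.~Davies. Iterative hard thresholding for compressed sensing. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 2009.
\bibitem{BN} J.~Bruck and M.~Naor. The hardness of decoding linear codes with preprocessing. \emph{IEEE Trans.\ Inf.\ Theory}, 1990.
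\bibitem{Cat} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff and F.~Speelman. Computing with a full memory: catalytic space. \emph{STOC}, 2014.
\bibitem{Candes} E.~Cand\`es. The restricted isometry property and its implications for compressed sensing. \emph{C.~R.\ Math.}, 2008.
\bibitem{CMS} G.~Chandrasekaran, R.~Meka and K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
\bibitem{CLWY} X.~Chen, J.~Liu, Z.~Wang and W.~Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. \emph{NeurIPS}, 2018.
\bibitem{Hyper} X.~Chen, J.~Liu, Z.~Wang and W.~Yin. Hyperparameter tuning is all you need for LISTA. \emph{NeurIPS}, 2021.
\bibitem{CAH} M.~Colbrook, V.~Antun and A.~Hansen. The difficulty of computing stable and accurate neural networks: on the barriers of deep learning and Smale's 18th problem. \emph{PNAS}, 2022.
\bibitem{DE} D.~Donoho and M.~Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization. \emph{PNAS}, 2003.
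\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{J.\ Complexity}, 2010.
\bibitem{GL} K.~Gregor and Y.~LeCun. Learning fast approximations of sparse coding. \emph{ICML}, 2010.
\bibitem{HXIW} H.~He, B.~Xin, S.~Ikehata and D.~Wipf. From Bayesian sparsity to gated recurrent nets. \emph{NIPS}, 2017.
\bibitem{KSCE} A.~Karan, K.~Shah, S.~Chen and Y.~Eldar. Unrolled denoising networks provably learn optimal Bayesian inference. \emph{NeurIPS}, 2024.
\bibitem{KV} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J.\ ACM}, 1994.
\bibitem{ALISTA} J.~Liu, X.~Chen, Z.~Wang and W.~Yin. ALISTA: analytic weights are as good as learned weights in LISTA. \emph{ICLR}, 2019.
\bibitem{Maass} W.~Maass. On the computational power of winner-take-all. \emph{Neural Computation}, 2000.
\bibitem{Nat} B.~Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J.\ Comput.}, 1995.
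\bibitem{SS} H.~Siegelmann and E.~Sontag. On the computational power of neural nets. \emph{J.\ Comput.\ Syst.\ Sci.}, 1995.
\bibitem{VV} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret.\ Comput.\ Sci.}, 1986.
\bibitem{VYS} G.~Vardi, G.~Yehudai and O.~Shamir. Width is less important than depth in ReLU neural networks. \emph{COLT}, 2022.
\bibitem{XWGW} B.~Xin, Y.~Wang, W.~Gao and D.~Wipf. Maximal sparsity with deep networks? arXiv:1605.01636, 2016.
\end{thebibliography}

\end{document}
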